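# ON THE MOSCO COMPACTNESS OF AVERAGES OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that averaging can replace weak equi-lower semicontinuity as a source of Mosco compactness. Let $X$ be a separable reflexive space whose dual has the Banach–Saks property. Then every sequence of lsc. convex functions from $X$ to $[0,+\infty]$ has a subsequence whose delayed means $(f_{n_{N+1}}+\dots+f_{n_{2N}})/N$ Mosco converge, possibly to $+\infty$. For Cesàro means this is false in every infinite dimensional Banach space. On infinite dimensional separable reflexive spaces we determine all regular methods of finite convex averaging for which it is true. Finally, we prove an almost sure version for nonnegative convex normal integrands on separable superreflexive spaces, with no integrability assumption.

## Introduction

A sequence of lower semicontinuous (lsc.) functions on a second countable space always has an epi-convergent subsequence [1]. Mosco convergence has no such property, because the weak and the strong epi-limits may differ. Building on the work of Dolecki, Salinetti and Wets [11], Bagh [2] showed that compactness returns for weakly equi-lsc. families, and he applied this to integral functionals. Example 3.6 of [2] shows that the hypothesis cannot be dropped, even for convex functions.

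For a single convex function, weak lower semicontinuity follows from strong lower semicontinuity by averaging points. We ask whether the weak *equi*-lower semicontinuity of a sequence, or at least the compactness that it gives, can be obtained by averaging the functions, and if so, by which averages.

We answer this for nonnegative convex functions on a separable reflexive space $X$. Suppose that $X^*$ has the Banach–Saks property. If the functions are real valued and equi-lsc. in norm, then the Cesàro means of a subsequence are weakly equi-lsc. on bounded sets and Mosco converge (Corollary 3.2). Without equi-lower semicontinuity Cesàro means fail, even for quadratic forms of finite rank (Proposition 3.3), but delayed means always succeed (Theorem 3.1). In infinite dimension, an averaging method works for all sequences exactly when $X^*$ has the Banach–Saks property, the largest weight tends to zero, and each index is used only finitely often (Theorem 3.4). In the last section we show that, on superreflexive spaces, one subsequence serves for almost all sections of a sequence of integrands (Theorem 4.2).

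The closest earlier results are subsequence principles for random variables. Komlós [16] proved almost sure Cesàro convergence along a subsequence under an $L^1$ bound, and Garling [13] extended this to superreflexive spaces. Von Weizsäcker [19] replaced the bound by nonnegativity (see also [15]); his theorem is the case $X=\{0\}$ of Theorem 4.2. Komlós theorems for random sets are due to Balder and Hess [3], Castaing and Saadoune [5], and Krupa [17], who also treats epigraphs. These concern Cesàro means for Minkowski addition, under integrability or compactness hypotheses. Epigraphical ergodic theorems such as [7] concern arithmetic means, but they assume stationarity. We assume no moment bound, compactness or stationarity. For bounded sequences of vectors, the choice of summation method was studied by Erdős and Magidor [12]. The condition that each index be used only finitely often does not arise there.

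We borrow the Ramsey stabilization of Brunel and Sucheston [4], and the exponential transform and maximization argument of Delbaen and Schachermayer [9, Lemma A1.1]. The telescoping of variances in Lemma 4.1 is in the spirit of the Hammersley–Kesten argument [14].

## 1. Preliminaries

The functions that we average take values in $[0,+\infty]$. As in [2], the constant $+\infty$ is an allowed limit. If $\mathcal G$ is a base of a topological space, the lower and upper epi-limits of a sequence $g_N$ are
$$\operatorname{li}g_N(x)=\sup_{x\in U\in\mathcal G}\liminf_N\inf_Ug_N,\qquad \operatorname{ls}g_N(x)=\sup_{x\in U\in\mathcal G}\limsup_N\inf_Ug_N .$$
The sequence *epi-converges* if they agree. It is *equi-lsc.* if for every $x$ and $\varepsilon>0$ there is a neighborhood $V$ of $x$ such that
$$\inf_Vg_N\ge\min[g_N(x)-\varepsilon,\varepsilon^{-1}]\quad\text{for all large }N.$$
For an equi-lsc. sequence, epi-convergence and pointwise convergence coincide [11].

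On a real Banach space, li and ls refer to the norm topology. We write $B(z,\rho)$ for an open ball and $B_R$ for the closed ball of radius $R$ about $0$. A sequence is *weakly equi-lsc. on bounded sets* if its restrictions to each $B_R$ are equi-lsc. for the weak topology. We use the sequential definition of Mosco convergence: $g_N$ *Mosco converges* to $F$ if

(M1) $\liminf g_N(x_N)\ge F(x)$ whenever $x_N\rightharpoonup x$;

(M2) every $x$ is the norm limit of a sequence $x_N$ with $\limsup g_N(x_N)\le F(x)$.

Condition (M1) passes to subsequences, and (M2) is equivalent to $\operatorname{ls}g_N\le F$.

A space has the *Banach–Saks property* if each bounded sequence has a subsequence whose Cesàro means $\sigma_q$ converge in norm. The delayed means $2\sigma_{2q}-\sigma_q$ then converge too. Superreflexive spaces, that is, spaces with an equivalent uniformly convex norm, have this property by Kakutani's theorem (cf. [10]). If $X$ is superreflexive, then so are $X^*$ and $L^2(\Omega;X^*)$.

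The letters $s,t$ denote nonempty finite subsets of $\mathbb N=\{1,2,\dots\}$, and $s<t$ means $\max s<\min t$. Subsequences are relabelled unless their indices are displayed.

**Lemma 1.1.** *For each $j\in\mathbb N$, let $c_j$ map the sets of cardinality $m_j$ into a compact metric space. There is an infinite $M\subset\mathbb N$ such that each $c_j(s)$ converges as $\min s\to\infty$ with $s\subset M$.*

**Proof.** Partition the range of $c_j$ into finitely many sets of diameter at most $1/i$. By Ramsey's theorem, every infinite set has an infinite subset on which $c_j$ takes values in only one of them. Diagonalize over $(i,j)$. $\square$

**Lemma 1.2.** *Let $\varphi\ge0$ be convex on a Banach space $X$, with $\varphi\ge\alpha>0$ on $B(z,2\rho)$. There is $x^*\in X^*$ with $\|x^*\|\le\alpha/\rho$ such that*
$$\varphi(y)\ge\alpha+\langle x^*,y-x\rangle\qquad\text{for all }y\in X,\ x\in B(z,\rho).$$

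**Proof.** The continuous concave function $\alpha-(\alpha/\rho)\operatorname{dist}(\cdot,B(z,\rho))$ lies below $\varphi$. By the Hahn–Banach theorem there is a continuous affine function between the two. It is at least $\alpha$ on $B(z,\rho)$, and its linear part $x^*$ has norm at most $\alpha/\rho$. $\square$

For the rest of this section $X$ is separable and reflexive. Let $\mathcal G$ consist of the open balls with rational radii and centers in a countable dense set. For $R\in\mathbb N$, let $\mathcal W_R$ be a countable base of nonempty sets for the weak topology of $B_R$. Put $\mathcal U_X=\mathcal G\cup\bigcup_R\mathcal W_R$. To a map $I:\mathcal U_X\to[0,+\infty]$ we associate
$$F(x)=\sup_{x\in U\in\mathcal G}I(U),\qquad F_R(x)=\sup_{x\in V\in\mathcal W_R}I(V)\quad(x\in B_R).\tag{1.1}$$
The function $F$ is lsc. Our proofs of Mosco convergence consist in verifying that
$$F_R\ge F\ \text{ on }B_R,\quad\text{for every }R.\tag{1.2}$$

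**Lemma 1.3.** *Assume (1.2), and let $\liminf_N\inf_Ug_N\ge I(U)$ for all $U\in\mathcal U_X$.*

*(i) If $\inf_Ug_N\to I(U)$ for all $U\in\mathcal G$, then $g_N$ Mosco converges to $F$.*

*(ii) If $g_N\to F$ pointwise, then $g_N$ Mosco converges to $F$ and is weakly equi-lsc. on bounded sets.*

**Proof.** A sequence $x_N\rightharpoonup x$ lies in some $B_R$, and it eventually lies in each $V\in\mathcal W_R$ that contains $x$. Hence $\liminf g_N(x_N)\ge F_R(x)\ge F(x)$. In both cases $\operatorname{ls}g_N\le F$, so (M2) holds. For the last assertion, choose $V\in\mathcal W_R$ containing $x$ with $I(V)>\min[F(x)-\varepsilon/2,\varepsilon^{-1}]$, and use $g_N(x)\to F(x)$. $\square$

**Lemma 1.4.** *Let $x\in B_R$, and let $\inf_Vh_q\to I(V)$ for all $V\in\mathcal W_R$. Suppose that $h_q(y)\ge\alpha_q+\langle y_q^*,y-x\rangle$ for all $y$, where $y_q^*\to y^*$ in norm. Then $F_R(x)\ge\limsup\alpha_q$.*

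**Proof.** Given $\varepsilon>0$, choose $V\in\mathcal W_R$ containing $x$ on which $\langle y^*,\cdot-x\rangle>-\varepsilon$. Then $\inf_Vh_q\ge\alpha_q-\varepsilon-2R\|y_q^*-y^*\|$. $\square$

## 2. The epi-compactness of averages

A *weight* is a finitely supported probability vector $a=(a_k)_{k\in\mathbb N}$. We put
$$|a|=\max_ka_k,\qquad f_a=\sum_{k\in\operatorname{supp}a}a_kf_k,\qquad f_s=\frac1{\#s}\sum_{k\in s}f_k .$$
A weight is *admissible* if $\#\operatorname{supp}a\le\min\operatorname{supp}a$. A sequence of weights $a^N$ is *diffuse* if $|a^N|\to0$. The Cesàro weights are diffuse. The delayed weights, which are uniform on $\{N+1,\dots,2N\}$, are diffuse and admissible. Both properties survive when each index $k$ is moved to $n_k$, where $n_1<n_2<\cdots$.

If $b=(b_1,\dots,b_m)$ has positive entries with sum one and $s=\{k_1<\dots<k_m\}$, we write $f_{b,s}=\sum_rb_rf_{k_r}$. No convexity is needed in this section.

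**Lemma 2.1.** *Let $l\in\mathbb N$ and $0<\varepsilon<1$. If $(l+m)|a|\le\varepsilon$, then for every nonempty set $U$,*
$$\inf_Uf_a\ge(1-\varepsilon)\inf\{\inf_Uf_{b,s}:\ \#s=m,\ \min s\ge l\}.$$

**Proof.** Starting at $l$, choose consecutive intervals $J_1<\dots<J_m$, ending $J_r$ as soon as its mass $a(J_r)$ reaches $(1-\varepsilon)b_r$. This is possible because the indices below $l$ have mass at most $l|a|$ and each interval overshoots by at most $|a|$. Choose $k_r\in J_r$ at random, giving $k$ the probability $a_k/a(J_r)$, and let $s=\{k_1,\dots,k_m\}$. Then
$$(1-\varepsilon)\,E f_{b,s}=\sum_r\frac{(1-\varepsilon)b_r}{a(J_r)}\sum_{k\in J_r}a_kf_k\le f_a .$$
Take the infimum over $U$. $\square$

**Theorem 2.2.** *Let $\mathcal U$ be a countable family of nonempty subsets of a set $X$, and let $f_n:X\to[0,+\infty]$. After passing to a subsequence, there is $I:\mathcal U\to[0,+\infty]$ such that for every $U\in\mathcal U$ and every diffuse sequence $a^N$,*

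*(i) $\liminf_N\inf_Uf_{a^N}\ge I(U)$;*

*(ii) $\lim_N\inf_Uf_{a^N}=I(U)$ if the weights $a^N$ are admissible.*

**Proof.** By Lemma 1.1 we may assume that $\inf_Uf_{b,s}$ has a limit $I(U,b)\in[0,+\infty]$ as $\min s\to\infty$, for every $U$ and every rational $b$. Put $I(U)=\sup_bI(U,b)$. Lemma 2.1 gives (i).

Enumerate $\mathcal U$ as $U_1,U_2,\dots$. Let $Q_m$ be the finite set of vectors $b$ of length $m$ whose entries have a common denominator at most $m^2+m$. Passing to a further subsequence does not change $I$. We can therefore arrange that
$$\inf_{U_i}f_{b,s}\le I(U_i)+1/m\qquad\text{whenever } i\le m,\ b\in Q_m,\ \#s=m\le\min s.$$
Let $a$ be admissible, with support $s=\{k_1<\dots<k_m\}$. Normalizing the integers $\lceil m^2a_{k_r}\rceil$ gives $b\in Q_m$ with $a_{k_r}\le(1+1/m)b_r$. Hence
$$\inf_{U_i}f_a\le(1+1/m)(I(U_i)+1/m)\qquad(i\le m).$$
Since $m\ge1/|a|$, this and (i) give (ii). $\square$

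**Remark.** Let $\mathcal U$ be a countable base of a topological space. Then all diffuse sequences of admissible averages epi-converge to the same function $F(x)=\sup_{x\in U\in\mathcal U}I(U)$. Using the delayed weights, we see that along the chosen subsequence
$$\operatorname{li}f_n\le F\le\limsup_nf_n.\tag{2.1}$$
In particular, $F\not\equiv+\infty$ if the sequence $f_n$ is bounded at one point.

## 3. The case of Mosco convergence

**Theorem 3.1.** *Let $X$ be separable and reflexive, and let $X^*$ have the Banach–Saks property. Let $f_n:X\to[0,+\infty]$ be lsc. and convex. After passing to a subsequence, there is an lsc. convex function $F$ such that $f_{a^N}$ Mosco converges to $F$ for every diffuse sequence of admissible weights. In particular, the delayed means of every further subsequence Mosco converge to $F$.*

**Proof.** Apply Theorem 2.2 with $\mathcal U=\mathcal U_X$, and define $F$ by (1.1). It is convex, being an epi-limit of convex functions. By Lemma 1.3 it suffices to prove (1.2).

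Let $x\in B_R$ and $0<\alpha<F(x)$. Since $I(U)$ increases when $U$ shrinks, there is $U=B(z,2\rho)\in\mathcal G$ with $x\in B(z,\rho)$ and $I(U)>\alpha$. By Theorem 2.2(ii) there is $m$ such that $\inf_Uf_s>\alpha$ whenever $\#s=m\le\min s$. Put
$$s_l=\{lm+1,\dots,lm+m\},\qquad l\ge1.$$
Lemma 1.2 gives a bounded sequence $x_l^*$ with $f_{s_l}(y)\ge\alpha+\langle x_l^*,y-x\rangle$ for all $y$. Choose $l_1<l_2<\cdots$ such that the delayed means of $x^*_{l_i}$ converge in norm, and put
$$y_q^*=\frac1q\sum_{i=q+1}^{2q}x^*_{l_i},\qquad t_q=\bigcup_{i=q+1}^{2q}s_{l_i}.\tag{3.1}$$
Then $f_{t_q}(y)\ge\alpha+\langle y_q^*,y-x\rangle$. Moreover $\#t_q=qm\le\min t_q$, so $\inf_Vf_{t_q}\to I(V)$ for every $V\in\mathcal W_R$. Lemma 1.4 gives $F_R(x)\ge\alpha$. $\square$

We can now give the version of Mazur's theorem for equi-lsc. sequences.

**Corollary 3.2.** *In Theorem 3.1, suppose also that $f_n$ is equi-lsc. for the norm topology. Then the subsequence can be chosen so that the averages in that theorem converge pointwise to $F$ and are weakly equi-lsc. on bounded sets. If the $f_n$ are real valued, all these conclusions hold for every diffuse sequence of weights, and in particular for Cesàro means.*

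**Proof.** First pass to a subsequence that epi-converges, and hence converges pointwise, to some $f$. Then proceed as in Theorem 3.1. By (2.1), $F=f$. Diffuse admissible averages converge pointwise to $f$, because their supports move to infinity. If the $f_n$ are real valued, all diffuse averages do. Apply Theorem 2.2(i) and Lemma 1.3(ii). $\square$

Without equi-lower semicontinuity, one term can disturb the averages infinitely often, although its weight tends to zero. In the following construction, the $j$-th group of coordinates can be adjusted cheaply in two ways. One works when the average has few terms, and the other works when a designated term has very small weight. In between, neither works.

**Proposition 3.3.** *Let $X$ be an infinite dimensional Banach space. Let $a^N$ be diffuse, and suppose that*
$$K=\{k:\ a_k^N>0\text{ for infinitely many }N\}$$
*is nonempty. There are functions $f_n$, each a countable sum of squares of continuous linear functionals, such that $g_N=\sum_ka_k^Nf_{n_k}$ neither epi-converges in norm nor Mosco converges, for any $n_1<n_2<\cdots$. If $K$ is infinite, as it is for Cesàro means, each $f_n$ can be taken to be a finite sum of squares.*

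**Proof.** If $K$ is infinite, let $(k_j,p_j)$, $j\ge1$, list once each pair $(k,p)$ with $k\in K$ and $p\ge k$. If $K$ is finite, list each such pair infinitely often. In both cases every increasing sequence $(n_k)$ satisfies
$$n_{k_j}=p_j\quad\text{for infinitely many }j.\tag{3.2}$$
In the first case each value of $p_j$ occurs only finitely often.

Since $|a^N|\to0$, we can choose $N_1<N_1'<N_2<N_2'<\cdots$ recursively so that $a^{N_j}_{k_j}>0$ and the numbers $\delta_j=|a^{N_j}|$ and $C_j=1/a^{N_j}_{k_j}$ satisfy
$$j\delta_j\le\tfrac14,\qquad \delta_j\,\#\operatorname{supp}a^{N_i'}\le2^{-j}\ \ (i<j),\qquad |a^{N_j'}|\sum_{i\le j}C_i\le2^{-j}.\tag{3.3}$$
Take a biorthogonal system with vectors $e,e_j,e_{j,m}$ and corresponding functionals $u,v_j,w_{j,m}$, where $j,m\in\mathbb N$. Rescale it so that $\|e_j\|\le2^{-j}$ and $\|e_{j,m}\|\le2^{-j-m}$. Define
$$f_n=\sum_{j\le n}\Big[(u-v_j-w_{j,n})^2+\delta_j\sum_{m\le n}w_{j,m}^2\Big]+\sum_{j:\,p_j=n}C_jv_j^2 .$$
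Fix $n_1<n_2<\cdots$, and put $x=e+\sum_je_j$.

We first show that $\operatorname{li}g_N(x)=0$. Let $S_i=\{n_k:k\in\operatorname{supp}a^{N_i'}\}$ and
$$x_i=e+\sum_{j\le i}e_j+\sum_{j>i}\sum_{m\in S_i}e_{j,m}.$$
Then $\|x_i-x\|\le2^{1-i}$. For $n\in S_i$ and every $j$, the functional $u-v_j-w_{j,n}$ vanishes at $x_i$. Hence, by (3.3),
$$g_{N_i'}(x_i)\le\sum_{j>i}\delta_j\#S_i+|a^{N_i'}|\sum_{j\le i}C_j\le2^{1-i}.$$

Now take $j$ as in (3.2), and write $a=a^{N_j}$. Since $a_{k_j}C_j=1$ and $n_k\ge k$,
$$g_{N_j}\ge v_j^2+\sum_{k\ge j}a_k\Big[(u-v_j-w_{j,n_k})^2+\delta_j\sum_{l\le k}w_{j,n_l}^2\Big].$$
Let $T=\{l\ge j:\sum_{k\ge l}a_k\ge1/2\}$. Its mass is at least $1/2-j\delta_j\ge1/4$. For $l\in T$, the inner sums give $w_{j,n_l}^2$ a total coefficient of at least $\delta_j/2\ge a_l/2$. Using $(d-w)^2+w^2/2\ge d^2/3$, we obtain on all of $X$
$$g_{N_j}\ge v_j^2+\sum_{l\in T}a_l\Big[(u-v_j-w_{j,n_l})^2+\tfrac12w_{j,n_l}^2\Big]\ge v_j^2+\frac{(u-v_j)^2}{12}\ge\frac{u^2}{13}.$$
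This holds for infinitely many $j$, and $u(x)=1$. Thus $\operatorname{ls}g_N(x)\ge1/13$, and $g_N$ does not epi-converge. Mosco convergence would imply epi-convergence. $\square$

**Remark.** On a Hilbert space, strong resolvent convergence of positive self-adjoint operators is equivalent to Mosco convergence of their forms [8, Chapter 13]. So there is a sequence of positive finite rank operators on $\ell_2$ with no subsequence whose Cesàro means converge in the strong resolvent sense, even if limits with non-dense form domain are allowed. The direct operator analogue of von Weizsäcker's theorem is therefore false, while Theorem 3.1 gives the analogue for delayed means.

By an *averaging method* we mean a sequence of weights $a^N$ with $a_k^N\to0$ for each $k$. This is the usual condition of regularity.

**Theorem 3.4.** *Let $X$ be an infinite dimensional separable reflexive space, and let $a^N$ be an averaging method. The following are equivalent.*

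*(i) Every sequence of lsc. convex functions $f_n:X\to[0,+\infty]$ has a subsequence for which $\sum_ka_k^Nf_{n_k}$ Mosco converges.*

*(ii) $X^*$ has the Banach–Saks property, $|a^N|\to0$, and $\min\operatorname{supp}a^N\to\infty$.*

**Proof.** If $\min\operatorname{supp}a^N\to\infty$, then each $k$ is the least element of only finitely many supports. Let $L_k$ bound their cardinalities. Then
$$\text{moving }k\text{ to }n_k\text{ makes every }a^N\text{ admissible, provided }n_k\ge L_k\text{ for all }k.\tag{3.4}$$
Thus (ii) implies (i), by Theorem 3.1.

Assume (i), and let $x_n^*\rightharpoonup0$ with $\|x_n^*\|\le1$. The functions
$$f_n(x)=\max(1,\|x\|)+\langle x_n^*,x\rangle\tag{3.5}$$
are nonnegative, convex and 2-Lipschitz. Take the subsequence given by (i), and put $y_N^*=\sum_ka_k^Nx^*_{n_k}$. Then $y_N^*\rightharpoonup0$. The averages are equi-Lipschitz, so their Mosco limit is their pointwise limit $\max(1,\|\cdot\|)$. Choose $x_N\in B_1$ with $\langle y_N^*,x_N\rangle=-\|y_N^*\|$. Applying (M1) along weakly convergent subsequences of $x_N$, we get
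$$\|y_N^*\|\to0.\tag{3.6}$$

The space $X^*$ contains a normalized weakly null basic sequence (cf. [10]). Its coefficient functionals are uniformly bounded, so for this sequence $\|y_N^*\|\ge c|a^N|$ with $c>0$. Hence $|a^N|\to0$. Proposition 3.3 now shows that $K$ is empty, that is, $\min\operatorname{supp}a^N\to\infty$.

Finally, let $x_n^*$ be any weakly null sequence in the unit ball. Apply Theorem 2.2 to the functions (3.5) with $\mathcal U=\{B_1\}$, and note that
$$\inf_{B_1}f_a=1-\Big\|\sum_ka_kx_k^*\Big\|.$$
Thin the resulting sequence as in (3.4), and then extract a subsequence that satisfies (3.6). Theorem 2.2(ii) gives $I(B_1)=1$. Theorem 2.2(i), applied to the Cesàro weights, then shows that the Cesàro means tend to zero in norm. Since $X^*$ is reflexive, it has the Banach–Saks property. $\square$

Applied to Cesàro weights, the proof of (3.6) shows that the Banach–Saks property is also necessary in Corollary 3.2. It is not needed for Mosco compactness if the weights may depend on the functions.

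**Theorem 3.5.** *Let $X$ be separable and reflexive, and let $f_n:X\to[0,+\infty]$ be lsc. and convex. There is a Mosco convergent sequence $g_N\in\operatorname{con}\{f_n:n\ge N\}$, where $\operatorname{con}$ denotes the convex hull.*

**Proof.** Enumerate $\mathcal U_X$ as $U_1,U_2,\dots$, and put
$$\Phi(g)=\sum_i2^{-i}\big(1-\exp(-\inf_{U_i}g)\big).$$
The supremum of $\Phi$ over $\operatorname{con}\{f_n:n\ge N\}$ decreases to some $\sigma$. Choose $g_N$ in this convex hull with $\Phi(g_N)\to\sigma$. After passing to a subsequence, $\inf_{U_i}g_N$ has a limit $I(U_i)$ for each $i$.

Let $h_q\in\operatorname{con}\{g_l:l\ge q\}$. Then $\liminf_q\inf_{U_i}h_q\ge I(U_i)$ for every $i$, while
$$\limsup_q\Phi(h_q)\le\sigma=\sum_i2^{-i}\big(1-e^{-I(U_i)}\big).$$
This forces $\inf_{U_i}h_q\to I(U_i)$ for every $i$.

Take $x,R,\alpha,U$ as in the proof of Theorem 3.1. For large $l$, Lemma 1.2 gives bounded $x_l^*$ with $g_l(y)\ge\alpha+\langle x_l^*,y-x\rangle$. By reflexivity and Mazur's lemma, some $y_q^*\in\operatorname{con}\{x_l^*:l\ge q\}$ converge in norm. Apply Lemma 1.4 to the same convex combinations $h_q$ of the $g_l$. This proves (1.2), and Lemma 1.3 completes the proof. $\square$

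**Example 3.6.** Neither convexity nor separability can be omitted from Theorems 3.1 and 3.5. Let $a^N$ be any averaging method. In both examples below the averages are equi-Lipschitz on bounded sets, so a Mosco limit would also be a pointwise limit.

On $\ell_2$, let $f_n(x)=(1-\|\pi_nx\|)^+$, where $\pi_n$ projects onto the first $n$ coordinates. These functions are weakly continuous, and $f_{a^N}(0)=1$. But at the unit vectors, $f_{a^N}(e_{j(N)})\to0$ if $j(N)\to\infty$ slowly enough. So (M1) fails.

On $\ell_2(2^{\mathbb N})$, with coordinates indexed by the sets $E\subset\mathbb N$, let $f_n(x)=\sum_{E\ni n}x_E^2$. A gliding hump argument gives a set $E$ for which $f_{a^N}(e_E)=\sum_{k\in E}a_k^N$ diverges.

## 4. Mosco compactness of averaged integrands and integral functionals

Let $(\Omega,\Sigma,P)$ be a complete probability space. A *convex normal integrand* is here a jointly measurable function $f:X\times\Omega\to[0,+\infty]$ that is lsc. and convex in its first variable. Applied to each $\omega$ separately, Theorem 3.1 gives a subsequence that depends on $\omega$. To remove this dependence we prove a Komlós theorem for superadditive families.

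**Lemma 4.1.** *Let $Z_s:\Omega\to[0,+\infty]$ be measurable, with $Z_{s\cup t}\ge Z_s+Z_t$ whenever $s<t$. After passing to a subsequence of the indices, there is a measurable $Z:\Omega\to[0,+\infty]$ such that:*

*(i) $Z_{t_q}/\#t_q\to Z$ in probability, in the compact space $[0,+\infty]$, whenever $\#t_q$ is even, $\#t_q\to\infty$ and $\#t_q\le\min t_q$;*

*(ii) for every $n_1<n_2<\cdots$, we have $Z_{\{n_{N+1},\dots,n_{2N}\}}/N\to Z$ almost surely.*

*One subsequence can be chosen for countably many such families.*

**Proof.** Put $\xi_s=\exp(-Z_s/\#s)\in[0,1]$. These variables lie in the unit ball of a separable closed subspace of $L^2(P)$, and this ball is weakly compact and metrizable. By Lemma 1.1 we may assume that for every $m$,
$$\xi_s\rightharpoonup\eta_m,\qquad\|\xi_s\|_2^2\to c_m\qquad(\#s=m,\ \min s\to\infty).$$

Let $\#s=n\ge m$. Split $s$ into $r=\lfloor n/m\rfloor$ consecutive blocks $s_1,\dots,s_r$ of size $m$ and a remainder. Superadditivity and the convexity of the exponential give
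$$\xi_s\le\frac mn\sum_{l\le r}\xi_{s_l}+\frac mn .$$
Hence $\eta_n\le\eta_m+m/n$. It follows that $\eta_n\to\eta=\inf_m\eta_m$ almost surely and in $L^2$. Put $Z=-\log\eta$.

If $s<t$ both have $m$ elements, then $\xi_{s\cup t}^2\le\xi_s\xi_t$. Integrate, let $\min t\to\infty$, and then let $\min s\to\infty$. This gives $c_{2m}\le\|\eta_m\|_2^2$. For sets $s$ of size $2m$, the quantity $\|\xi_s-\eta_{2m}\|_2^2$ tends to $c_{2m}-\|\eta_{2m}\|_2^2$. After passing to a further subsequence we therefore have
$$\|\xi_s-\eta_{2m}\|_2^2\le\|\eta_m\|_2^2-\|\eta_{2m}\|_2^2+2^{-m}\qquad(\#s=2m,\ \min s\ge m).\tag{4.1}$$
With countably many families, we require (4.1) for the first $m$ of them. The right side tends to zero, which proves (i).

Fix $d\in\mathbb N$, and let $s_i$ be any sets with $\#s_i=d2^i\le2\min s_i$. The bounds (4.1) telescope, so $\sum_i\|\xi_{s_i}-\eta_{d2^i}\|_2^2<\infty$. Consequently
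$$Z_{s_i}/\#s_i\to Z\quad\text{almost surely}.\tag{4.2}$$

To prove (ii), fix $q\ge2$. For large $N$ there are integers $i\ge1$ and $r\in[q,2q)$ with $r2^i\le N<(r+1)2^i$. Then
$$\big((r+1)2^i,\,2r2^i\big]\subset(N,2N]\subset\big(r2^i,\,(2r+2)2^i\big].$$
For each of the finitely many $r$, (4.2) applies to the images of the first and last intervals under $k\mapsto n_k$. By superadditivity and nonnegativity, $Z_s$ increases when the interval is enlarged. So almost surely the lower and upper limits in (ii) lie between $\frac{q-1}{q+1}Z$ and $\frac{q+2}qZ$. Let $q\to\infty$. $\square$

**Theorem 4.2.** *Let $X$ be a separable superreflexive space or, more generally, a separable reflexive space such that $L^2(\Omega;X^*)$ has the Banach–Saks property. Let $f_n:X\times\Omega\to[0,+\infty]$ be convex normal integrands. After passing to a subsequence, there is a convex normal integrand $F$ such that for every $n_1<n_2<\cdots$,*
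$$\frac1N\sum_{k=N+1}^{2N}f_{n_k}(\cdot,\omega)\ \text{ Mosco converges to }F(\cdot,\omega)\ \text{ for almost every }\omega .$$

**Proof.** Each $U\in\mathcal U_X$ is a Borel set, so $Z_s^U=\inf_U\sum_{k\in s}f_k$ is measurable by the projection theorem [6, Chapter III]. These families are superadditive. Lemma 4.1 gives a subsequence and random limits $I(U)$. Define $F$ and $F_R$ by (1.1). Then $F$ is jointly measurable, and it is almost surely the epi-limit of the delayed means. After a change on a null set it is a convex normal integrand. By Lemma 1.3, it remains to prove that (1.2) holds almost surely.

Fix $U=B(z,2\rho)\in\mathcal G$ and a rational $\alpha>0$, and put $H=\{I(U)>\alpha\}$. There are countably many such choices, and almost surely $I$ increases when its argument shrinks. So it suffices to show that almost surely on $H$,
$$F_R\ge\alpha\ \text{ on }B(z,\rho)\cap B_R,\quad\text{for every }R.\tag{4.3}$$

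Let $\theta>0$, and put $G_s=\{\inf_Uf_s\ge\alpha\}$. By Lemma 4.1(i) there is an even $m$ such that $P(H\setminus G_s)\le\theta$ whenever $\#s=m\le\min s$. Let $s_l=\{lm+1,\dots,lm+m\}$. For $\omega\in G_{s_l}$, the functionals that satisfy Lemma 1.2 for $f_{s_l}(\cdot,\omega)$ are the solutions of
$$\|x^*\|\le\alpha/\rho,\qquad (f_{s_l})^*(x^*,\omega)+\alpha+\rho\|x^*\|\le\langle x^*,z\rangle,$$
where $(f_{s_l})^*$ is the Fenchel conjugate. The conjugate of a normal integrand is jointly measurable [6, Chapter VII]. Thus the solution sets are nonempty and have a measurable graph, and they admit a measurable selection $x_l^*$ [6, Chapter III]. Put $x_l^*=0$ off $G_{s_l}$. Then
$$f_{s_l}(y)\ge\alpha1_{G_{s_l}}+\langle x_l^*,y-x\rangle\qquad(y\in X,\ x\in B(z,\rho)).$$

The sequence $x_l^*$ is bounded in $L^2(\Omega;X^*)$. Choose $l_1<l_2<\cdots$ so that the means $y_q^*$ in (3.1) converge in this space. With $t_q$ as in (3.1), we have
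$$f_{t_q}(y)\ge\alpha_q+\langle y_q^*,y-x\rangle,\qquad\alpha_q=\frac\alpha q\sum_{i=q+1}^{2q}1_{G_{s_{l_i}}},$$
and $E[1_H(\alpha-\alpha_q)]\le\alpha\theta$.

Lemma 4.1(i) applies to the sets $t_q$. Hence there is a subsequence of the indices $q$ along which, almost surely, $y_q^*$ converges in norm and $\inf_Vf_{t_q}\to I(V)$ for all $V\in\mathcal U_X$. Let $\beta_\theta\le\alpha$ be the upper limit of $\alpha_q$ along this subsequence. By Lemma 1.4, almost surely $F_R\ge\beta_\theta$ on $B(z,\rho)\cap B_R$ for every $R$. By Fatou's lemma, $E[1_H(\alpha-\beta_\theta)]\le\alpha\theta$. So $\sup_n\beta_{1/n}=\alpha$ almost surely on $H$, and (4.3) follows. $\square$

**Remarks.** For nonnegative real numbers, convergence of the delayed means implies convergence of the Cesàro means, as one sees by repeatedly halving $[1,N]$. This is why the case $X=\{0\}$ gives von Weizsäcker's theorem. Proposition 3.3 shows that in infinite dimension Theorem 4.2 is false for Cesàro means, even when $\Omega$ is a point.

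On a reflexive space, conjugation preserves Mosco convergence of proper lsc. convex functions to a proper limit [18]. We may therefore apply Theorem 4.2 to support functions. It follows that measurable closed convex random sets containing $0$ in a separable superreflexive space have a subsequence whose closed delayed Minkowski means Mosco converge almost surely. No boundedness or compactness of the sets is required.

We end with integral functionals. Those in [2, Section 4] have the form $\int_A\varphi_n(D_nx,\omega)\,P_n(d\omega)$ with $P_n\ll P$, and the operators $D_n$ are assumed there to be weakly equi-continuous. If the $\varphi_n$ are convex normal integrands and the $D_n$ are bounded linear operators, then $f_n(x,\omega)=\varphi_n(D_nx,\omega)\frac{dP_n}{dP}(\omega)$ is a convex normal integrand. For delayed means, a growth condition can then replace weak equi-continuity.

**Proposition 4.3.** *In Theorem 4.2, suppose that for each $R$ the functions $M_{n,R}=\sup_{B_R}f_n$ are uniformly integrable. Put $J_n(x,A)=\int_Af_n(x,\omega)\,P(d\omega)$. The subsequence can be chosen so that for every $A\in\Sigma$,*
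$$\frac1N\sum_{n=N+1}^{2N}J_n(\cdot,A)\ \text{ converges pointwise and in the Mosco sense to }\int_AF(\cdot,\omega)\,P(d\omega).$$

**Proof.** When applying Lemma 4.1, include the additive families $\sum_{n\in s}M_{n,R}$ for $R\in\mathbb N$. The delayed means of $M_{n,R}$ then converge almost surely, and their limits are finite by Fatou's lemma. So for almost every $\omega$, the delayed means $g_N(\cdot,\omega)$ of the integrands are uniformly bounded on each ball. Being convex and nonnegative, they are equi-Lipschitz on each ball. Hence they converge to $F(\cdot,\omega)$ pointwise as well as in the Mosco sense.

For fixed $x$, the sequence $g_N(x,\cdot)$ is uniformly integrable. Vitali's theorem gives pointwise convergence of the integrals, and hence (M2). If $x_N\rightharpoonup x$, then $\liminf g_N(x_N,\omega)\ge F(x,\omega)$ almost surely, and Fatou's lemma gives (M1). $\square$
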